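# Optimal Capacity of Sparsely Encoded Associative Memory with Unrestricted Connections: An $n^2\log\log n$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine, up to constant factors, how many random sparse patterns a recurrent network of $n$ threshold neurons can store. The weights are arbitrary reals, possibly asymmetric and with self-couplings. Recall may take many steps, and there are no hidden neurons. Each pattern has exactly $k$ active components, where $c_0\log n\le k\le n^{1-\gamma}$. All patterns must be equilibria, and a random cue in which a fixed fraction $p\in(0,1)$ of the active components is displaced must lead back to its pattern with a prescribed average probability. The capacity is proved to be of order $n^2\log\log n$ for every such $k$ and $p$. When an activity control mechanism is attached, at most $O(n^2)$ patterns can be stored. If the noise instead flips each component with a fixed probability below $1/2$, and $c_0$ is large enough, the capacity without activity control is of order $n^3/(k\log n)$.*

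**Keywords**—Associative memory, Sparse encoding, Memory capacity, Activity control, Basin of attraction, Negative perceptron.

## 1. INTRODUCTION

The advantage of sparse patterns was discovered by Willshaw, Buneman, and Longuet-Higgins (1969) and developed by Palm (1980). Amari (1989) analyzed correlation learning for patterns with exactly $k$ active components out of $n$. In its covariance form, it stores on the order of $n^2/(k\log n)$ patterns, or $n^2$ bits. Gripon, Heusel, Löwe, and Vermet (2016) proved bounds of this order for $k\approx\log n$. The sparse limit of the calculation by Gardner (1988) gives the same order for optimal weights without self-couplings and patterns with independent components.

Larger capacities are known for higher-order interactions (Löwe & Vermet, 2026) and for specially structured patterns (Hillar & Tran, 2018). Self-couplings can turn very many random patterns into equilibria (Folli, Leonetti, & Ruocco, 2017), but Rocchi, Saad, and Tantari (2017) found that those equilibria do not attract their noisy versions.

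Amari also concluded that, in his model, large basins of attraction require activity control. He obtained them for noise which displaces active components and so preserves their number. He reported that recall is difficult when a fixed fraction of all components is flipped.

How far can these results be improved by choosing the connection matrix freely? For $c_0\log n\le k\le n^{1-\gamma}$, we prove the following bounds on the number of random patterns that can be stored and recalled from random noise in any number of steps.

| Noise | Fixed thresholds | Activity control |
|---|---|---|
| Displacements | $\Theta(n^2\log\log n)$ | $O(n^2)$ |
| Independent flips ($c_0$ large) | $\Theta(n^3/(k\log n))$ | $O(n^2)$ |

The main result is the order $n^2\log\log n$. It lies polynomially below the limit obtained by counting networks, because the obstacle is to *notice* that a cue is not a stored pattern. Some neuron has to change its state on the cue, so the cue must lie in one of $2n$ halfspaces that contain no pattern. We prove that such a halfspace can catch on the order of $n\log\log n$ cues, and no more.

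The closest earlier result on this geometric question concerns the negative perceptron. Montanari, Zhong, and Zhou (2024) found the threshold $m/n\sim\log|\kappa|/\Phi(\kappa)$ for $m$ Gaussian points, where first $n\to\infty$ and then the margin $\kappa\to-\infty$. Formally putting $\Phi(\kappa)=1/n$ suggests our double logarithm, and we follow them in using a second moment. Their theorem does not cover sparse binary points or the present range $m>n^2$.

Once a cue has been noticed, our network runs a program which reads the patterns from the digits of its weights. Simulating automata by threshold networks is classical (Alon, Dewdney, & Ott, 1991), as is extracting many digits from one weight (see Koiran & Sontag, 1998). The count of order $n^3$ bits per network is due to Abu-Mostafa and St. Jacques (1985).

Our constructions use asymmetric weights of high precision, self-couplings, and polynomially long transients. They identify asymptotic limits of the model and are not proposed as learning rules.

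## 2. ASSOCIATIVE MEMORY WITH ARBITRARY CONNECTIONS

A state $x\in\{0,1\}^n$ is identified with its set of active neurons, whose size is $|x|$. Neuron $i$ receives the field

$$u_i(x)=\sum_{j=1}^n w_{ij}x_j-h_i, \tag{2.1}$$

where all $w_{ij}$ and $h_i$ are arbitrary real numbers. We consider two synchronous transition rules $T$.

* With *fixed thresholds*, $(Tx)_i=1$ if and only if $u_i(x)>0$.
* With *activity control*, $Tx$ consists of the $k$ neurons with the largest fields. Ties are broken by index.

A state $s$ is an equilibrium if $Ts=s$. It is *recalled* from $x$ if $T^tx=s$ for some $t$.

## 3. SPARSE PATTERNS AND THEIR NOISY VERSIONS

Fix $c_0>0$ and $0<\gamma<1$. We assume throughout that

$$c_0\log n\le k\le n^{1-\gamma}. \tag{3.1}$$

Every sparse encoding analyzed by Amari satisfies such a condition. Let $\Omega=\{x:|x|=k\}$. The patterns $s^1,\dots,s^m$ are independent and uniform on $\Omega$.

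The cues $x^\mu$ are obtained from the $s^\mu$ independently, in one of two ways. In both, $p$ is fixed.

* A *$p$-noisy version*, $0<p<1$, turns off $d=\lceil pk\rceil$ uniformly chosen active components and turns on $d$ uniformly chosen inactive ones.
* A *$p$-flipped version*, $0<p<1/2$, changes each of the $n$ components independently with probability $p$.

Fix $0<\rho<1$. A network *stores the patterns with reliability $\rho$* if all of them are equilibria and

$$\frac1m\sum_{\mu=1}^m\Pr\{s^\mu\text{ is recalled from }x^\mu\mid s^1,\dots,s^m\}\ge\rho. \tag{3.2}$$

The network may depend on the patterns, but not on the noise.

The capacity is *at least* $M_n$ if such a network exists with probability tending to 1 whenever $m\le M_n$. It is *at most* $M_n$ if this probability tends to 0 whenever $m\ge M_n$. Unspecified constants may depend on $c_0,\gamma,p,\rho$.

## 4. OPTIMAL MEMORY AND INFORMATION CAPACITIES

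**Theorem 1.** *Assume (3.1). For fixed thresholds and $p$-noisy cues, there are constants $A_1,A_2>0$ such that the capacity is at least*

$$A_1n^2\log\log n$$

*and at most*

$$A_2n^2\log\log n.$$

*The lower bound is attained with recall in $n^{O(1)}$ steps.*

Neither the sparseness nor the noise ratio affects the order. Since $\rho$ is arbitrary, any $m=o(n^2\log\log n)$ can be stored with reliability tending to 1.

One pattern carries $\log_2\binom nk=\Theta(k\log n)$ bits. The information capacity in Amari's sense is therefore

$$\Theta(n^2k\log n\,\log\log n). \tag{4.1}$$

Both capacities exceed those of covariance learning by a factor of order $k\log n\log\log n$. The upper bound shows that no additional precision or recall time can increase this order.

## 5. ROLE OF ACTIVITY CONTROL

**Theorem 2.** *Assume (3.1). With activity control, the capacity is at most $O(n^2)$, both for $p$-noisy and for $p$-flipped cues.*

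Thus the best network with fixed thresholds outperforms every activity-controlled network by an unbounded factor, even when the noise preserves the activity. We do not determine whether the bound of Theorem 2 is attained.

**Theorem 3.** *Assume (3.1), with $c_0$ sufficiently large in terms of $p$. For fixed thresholds and $p$-flipped cues, the capacity is $\Theta(n^3/(k\log n))$. The lower bound is attained with recall in $n^{O(1)}$ steps.*

Amari's conclusions about activity control are therefore specific to his connection matrices. For optimal matrices, flips are the easier kind of noise, because the excess activity shows at once that a correction is needed.

## 6. PROOFS OF THE THEOREMS

We take $n$ sufficiently large and write $c,C$ for positive constants. We use Hoeffding's (1963) inequality, for sampling with or without replacement. We also use a standard consequence of Sauer's (1972) lemma:

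**(S)** Given $M$ linear forms in $b$ real variables, there are at most $(M+1)^b$ possibilities for the set of forms that are positive.

For an upper bound it suffices to treat the smallest admissible value $m_0$ of $m$. Indeed, if a network has reliability $\rho$, then a random subfamily of $m_0$ patterns has reliability at least $\rho/2$ with probability at least $\rho/2$. We may therefore assume $m\le n^3$ throughout.

A *halfspace* is a set $H=\{y\in\Omega:v\cdot y>\theta\}$. Call it *empty* if it contains no stored pattern. Its *yield* for $p$-noisy cues is

$$Y(H)=\sum_\mu\Pr\{x^\mu\in H\mid s^\mu\}.$$

**Lemma 1** (Appendix A). *With probability tending to 1, every empty halfspace has $Y(H)\le Cn\log\log n$.*

Put $N=\lfloor n/6\rfloor$, $Q=\{1,\dots,N\}$, and $D=\{N+1,\dots,2N\}$. Given halfspaces $H_i$ for $i\in D$, call $x$ *detected* if $x\in H_i$ and $x_i=0$ for some $i\in D$.

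**Lemma 2** (Appendix B). *For each $\varepsilon>0$ there is $A>0$ with the following property. If $m\le An^2\log\log n$, then with probability tending to 1 there are empty halfspaces $H_i$, $i\in D$, for which the $p$-noisy cue $x^\mu$ is detected with probability at least $1-\varepsilon$, on average over $\mu$.*

The third lemma is deterministic. Let $L=\lceil\log_2(n+1)\rceil$.

**Lemma 3** (Appendix C). *Let $mkL\le N^3$. There is a set $K$ of $(\log n)^{O(1)}$ neurons, divided into groups of size $L^3$ and depending only on $n,k,m$, with the following property. Suppose that $|s^\mu\cap K|\le L$ for all $\mu$ and that the $H_i$ are empty halfspaces. Then some network with fixed thresholds has all the patterns as equilibria, and recalls $s^\mu$ from $x$ in $n^{O(1)}$ steps whenever these conditions hold:*

1. *$s^\mu$ avoids $K$, and its $j$th smallest element exceeds $jL$ for every $j$.*
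2. *$\mu$ is the unique maximizer of $|s^\nu\cap x\cap Q|$ over $\nu$.*
3. *Either* (a) *$x\in\Omega$ avoids $K$ and is detected, or* (b) *$|x\cap Q|>k$ and the active fraction of each group of $K$ lies in $[10/L,3/4]$.*

### Proof of Theorem 1

Suppose that all patterns are equilibria. The $2n$ sets

$$\{y\in\Omega:y_i=0,\ u_i(y)>0\},\qquad \{y\in\Omega:y_i=1,\ u_i(y)\le0\}$$

contain no pattern. Each is a halfspace, since the condition on $y_i$ can be imposed by a large coefficient. A cue differs from its pattern, so a cue that leads to recall is not an equilibrium and lies in one of these sets. Lemma 1 gives $\rho m\le 2Cn^2\log\log n$.

For the lower bound, apply Lemma 2 with $\varepsilon=(1-\rho)/2$, and then Lemma 3. We have $mkL\le N^3$ by (3.1). The probability that some pattern has more than $L$ elements in $K$ is at most $m(k|K|/n)^L=o(1)$.

Fix $\mu$. Its pattern or cue meets $K$ with probability at most $2k|K|/n=o(1)$. The rest of condition 1 fails with probability at most

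$$\sum_{j=1}^k\binom kj(jL/n)^j\le\sum_{j\ge1}(3kL/n)^j=o(1).$$

The $k-d$ retained components form a uniform subset, so $|s^\mu\cap x^\mu\cap Q|\ge(k-d)/7$ with probability $1-o(1)$. Any other pattern is independent of $x^\mu$. It reaches this overlap with probability at most $2^k(k/n)^{(k-d)/7}=o(n^{-3})$.

Apart from detection, all conditions of Lemma 3 thus hold with probability $1-o(1)$. By Markov's inequality, their conditional failure probability given the patterns, averaged over $\mu$, tends to 0 in probability. This proves (3.2). ∎

### Proofs of Theorems 2 and 3

Given $x^\mu$, every value of $s^\mu$ has conditional probability at most $\exp(-ck\log n)$. For the two kinds of noise, this follows from the respective bounds

$$\binom{n-k}{d}^{-1}\qquad\text{and}\qquad\Big(\frac{1-p}{p}\Big)^{2k}\binom nk^{-1}.$$

Suppose that, for any given cues, a class of networks produces at most $F$ different lists of trajectories. Condition on the cues. The probability that some network makes at least $\rho m/2$ of them converge to their own patterns is at most

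$$F\,2^m\exp(-c\rho mk\log n/2). \tag{6.1}$$

A network of reliability $\rho$ achieves this with probability at least $\rho/2$, given the patterns. Hence storage has vanishing probability whenever (6.1) tends to 0.

With activity control, the trajectories are determined by the comparisons $u_i(y)>u_j(y)$, where $y$ is a cue or belongs to $\Omega$. These are at most $n^2(\binom nk+m)$ linear forms in $n^2+n$ parameters. By (S), we may take $\log F=O(n^2k\log n)$, which proves Theorem 2.

With fixed thresholds, (S) gives $F\le(2^n+1)^{n(n+1)}$. This proves the upper bound of Theorem 3.

For its lower bound, let $m\le N^3/(kL)$ and use Lemma 3 with all $H_i=\varnothing$. The conditions on the patterns were checked above. With probability $1-o(1)$, condition 3(b) holds and

$$|x^\mu\cap Q|=(p+o(1))N,\qquad |s^\mu\cap x^\mu\cap Q|=(1-p+o(1))k/6>k/12.$$

Given such a cue, the overlap of another pattern has mean $(p+o(1))k/6$. It exceeds $k/12$ with probability at most $\exp(-(1-2p)^2k/100)$, which is at most $n^{-4}$ when $c_0$ is large. Condition 2 follows, and Markov's inequality finishes the proof as before. ∎

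## REFERENCES

Abu-Mostafa, Y. S., & St. Jacques, J.-M. (1985). Information capacity of the Hopfield model. *IEEE Transactions on Information Theory*, **31**, 461–464.

Alon, N., Dewdney, A. K., & Ott, T. J. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, **38**, 495–514.

Amari, S. (1989). Characteristics of sparsely encoded associative memory. *Neural Networks*, **2**, 451–457.

Chow, C. K. (1961). On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 34–38.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, **51**, 898–902.

Folli, V., Leonetti, M., & Ruocco, G. (2017). On the maximum storage capacity of the Hopfield model. *Frontiers in Computational Neuroscience*, **10**, 144.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, **21**, 257–270.

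Gripon, V., Heusel, J., Löwe, M., & Vermet, F. (2016). A comparative study of sparse associative memories. *Journal of Statistical Physics*, **164**, 105–129.

Hillar, C., & Tran, N. M. (2018). Robust exponential memory in Hopfield networks. *Journal of Mathematical Neuroscience*, **8**, 1.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

Koiran, P., & Sontag, E. D. (1998). Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, **86**, 63–79.

Löwe, M., & Vermet, F. (2026). On associative neural networks for sparse patterns with huge capacities. arXiv:2603.26217.

Montanari, A., Zhong, Y., & Zhou, K. (2024). Tractability from overparametrization: The example of the negative perceptron. *Probability Theory and Related Fields*, **188**. arXiv:2110.15824.

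O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Palm, G. (1980). On associative memory. *Biological Cybernetics*, **36**, 19–31.

Rocchi, J., Saad, D., & Tantari, D. (2017). High storage capacity in the Hopfield model with auto-interactions—stability analysis. *Journal of Physics A*, **50**, 465001.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory A*, **13**, 145–147.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, **16**, 264–280.

Willshaw, D. J., Buneman, O. P., & Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature*, **222**, 960–962.

## APPENDIX A. YIELD OF AN EMPTY HALFSPACE

Put $\ell=\lceil\log n\rceil$ and $t=\lceil Cn\log\log n\rceil$, with $C$ large.

### Symmetrization

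We use the method of Vapnik and Chervonenkis (1971). Call a family of subsets of $\Omega$ *small* if, on any list of $2m$ points and for every $j\ge t$, it cuts out at most $2^{j/2}$ index sets of size $j$.

Each pair $(s^\mu,x^\mu)$ is exchangeable. Given the unordered pairs, independent fair coins decide which members are cues. A specified index set of size $j$ therefore consists only of cues with probability at most $2^{-j}$. For a small family,

$$\Pr\{\text{some member contains no pattern and at least }t\text{ cues}\}\le\sum_{j\ge t}2^{-j/2}=o(1). \tag{A.1}$$

On the other hand, suppose that a set of yield at least $2t$ is chosen as a function of the patterns. By Chebyshev's inequality, it contains at least $t$ cues with conditional probability at least $1/2$.

### The case $k\le\ell^{10}$

An index set $I$ cut out by a halfspace is determined by the sum of its points (Chow, 1961). To see this, write the halfspace as $v\cdot y>0$, which is possible since $|y|=k$. If another such set $I'$ has the same sum, then

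$$0=\sum_{I\setminus I'}v\cdot y-\sum_{I'\setminus I}v\cdot y.$$

The terms of the first sum are positive and those of the second are nonpositive. Hence $I\subseteq I'$, and by symmetry $I=I'$.

For $|I|=j$, the number of possible sums is at most

$$\binom{jk+n}{n}\le\big(3(1+jk/n)\big)^n.$$

This is at most $2^{j/2}$ for all $j\ge t$. The family of all halfspaces is thus small, and with probability $1-o(1)$ all empty ones have yield below $2t$.

### The case $k>\ell^{10}$

Represent each halfspace as $H=\{v\cdot y>\theta\}$ with $0$ a median of the entries of $v$. Let $J$ index the $\lceil n/\ell\rceil$ entries of largest absolute value. Put

$$\sigma=\min_{j\in J}|v_j|,\qquad g=\sigma\sqrt k/\ell^3,\qquad H^+=\{v\cdot y>\theta+2g\}.$$

We first bound $Y(H^+)$. Round each entry outside $J$ to an adjacent multiple of $\sigma/\ell^4$, independently and without bias. If $\sigma=0$, no rounding is needed. For each $y\in\Omega$, the rounded vector $\tilde v$ satisfies

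$$\Pr\{|(\tilde v-v)\cdot y|>g\}\le2\exp(-2\ell^2).$$

Some rounding therefore has error at most $g$ on all patterns and cues. If $H$ is empty, then $\{\tilde v\cdot y>\theta+g\}$ contains no pattern and contains every cue in $H^+$.

A rounded halfspace is specified by $J$, by integers in $[-\ell^4,\ell^4]$ for the other entries, and by $|J|+2$ real parameters which enter linearly. By (S), these halfspaces cut out at most

$$2^n(2\ell^4+1)^n(2m+1)^{|J|+2}=\exp(O(n\log\log n))$$

index sets. They form a small family. With probability $1-o(1)$, every empty $H$ consequently has $Y(H^+)<2t$.

It remains to show, for every $s\in\Omega$ and its $p$-noisy version $x$, that

$$\Pr\{x\in H\}\le2\Pr\{x\in H^+\}+n^{-4}. \tag{A.2}$$

We may assume $\sigma>0$. We use a chain argument in the spirit of Erdős (1945).

Generate the new components of $x$ by drawing $d$ disjoint random pairs outside $s$ and choosing one member of each by a fair coin. Call a pair *wide* if its entries of $v$ differ by at least $\sigma$. An index of $J$ forms a wide pair with at least $n/2$ indices, by the choice of median. At most $3k=o(n/\ell)$ indices are ever unavailable. Each successive pair is therefore wide with conditional probability at least $1/(3\ell)$. Except with probability $\exp(-d/(24\ell))$, the number $r$ of wide pairs is at least $d/(6\ell)$.

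Condition on everything except the coins of the wide pairs. Generate these coins by ordering the pairs at random and choosing the larger entry in exactly the first $B$ pairs, where $B\sim\mathrm{Bin}(r,1/2)$ is independent of the order. For a fixed order, $v\cdot x$ increases with $B$ in steps of at least $\sigma$. So if $B=i$ gives $x\in H$, then $B=i+j$ gives $x\in H^+$, where

$$j=\lceil2g/\sigma\rceil=O(\sqrt r/\ell^{5/2}).$$

For $|i-r/2|\le\ell\sqrt r$, we have $i+j\le r$ and

$$\frac{\Pr\{B=i+j\}}{\Pr\{B=i\}}\ge\big(1-O(\ell/\sqrt r)\big)^j\ge\frac12.$$

The remaining values of $i$ have total probability at most $2\exp(-2\ell^2)$. This proves (A.2). Hence $Y(H)\le4t+1$, which proves Lemma 1. ∎

## APPENDIX B. EXISTENCE OF LARGE EMPTY HALFSPACES

### Candidate halfspaces

Let $q=\lfloor(\log n)^{1/10}\rfloor$. Fix a vector in which each of the levels $1/q,2/q,\dots,1$ occurs $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$ times. Let $V$ be the set of its rearrangements and $\nu$ the distribution of its entries. For $\xi\sim\nu$, put

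$$M(\tau)=E e^{\tau\xi},\qquad\psi=\log M,\qquad I(\tau)=\tau\psi'(\tau)-\psi(\tau).$$

The law $\nu$ tends to the uniform law on $[0,1]$, whose function $I$ is unbounded. We can thus fix a constant $\tau_0\ge1$ with $c_0I(\tau_0)\ge2$. On $[0,\tau_0]$, we have $\psi''\asymp1$ and $I(\tau)\asymp\tau^2$.

Let $\Lambda$ be a constant, to be chosen in terms of $\varepsilon$. By continuity, some $\tau\in[k^{-1/2},\tau_0]$ satisfies

$$\frac{\beta}{\tau\sqrt k}=\frac\Lambda n,\qquad\text{where }\beta=e^{-kI(\tau)}. \tag{B.1}$$

It follows that $k\tau^2\asymp\log n$ and $\beta=O(\Lambda\sqrt{\log n}/n)$. Define

$$\theta=k\psi'(\tau),\qquad H_v=\{y\in\Omega:v\cdot y>\theta\}\quad(v\in V).$$

Note that $\beta=e^{-\tau\theta}M(\tau)^k$. All $H_v$ have the same uniform measure $\delta$.

Let $\Sigma$ be a sum of $k$ independent copies of $\xi$, and let $\delta_0=\Pr\{\Sigma>\theta\}$. Exponential tilting gives

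$$\delta_0=\beta\,E_\tau\big[e^{-\tau(\Sigma-\theta)};\ \Sigma>\theta\big],$$

where the tilted sum has mean $\theta$ and variance of order $k$. By the Berry–Esseen theorem, its distribution function is within $O(k^{-1/2})$ of the corresponding normal one. Every interval of length $1/\tau$ thus has tilted probability $O(1/(\tau\sqrt k))$. For a large constant $W$, the interval $(\theta,\theta+W/\tau]$ has tilted probability at least $1/(\tau\sqrt k)$. Hence

$$\delta_0\asymp\Lambda/n, \tag{B.2}$$

with constants independent of $\Lambda$.

### Sampling without replacement

Divide $n$ items into $b$ nonempty classes of sizes $n_a$. Consider a sequence of $j\le2k$ class labels in which $a$ occurs $y_a\le n_a$ times. The ratio of its probabilities without and with replacement is

$$R=\frac{\prod_a\prod_{0\le i<y_a}(1-i/n_a)}{\prod_{0\le i<j}(1-i/n)}.$$

At most $zn+b$ of the fractions $i/n_a$ are at most $z$. The $(l+1)$st smallest is therefore at least $\max(l-b,0)/n$. For $b\le q^2$, this gives

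$$R\le(1-j/n)^{-b}=1+O(n^{-\gamma/2}). \tag{B.3}$$

For a lower bound, take $j=k$ and the $q$ level classes. With $\phi(z)=\int_0^z\log(1-u)\,du$, we have

$$\log R=\sum_an_a\phi(y_a/n_a)-n\phi(k/n)+O(qk/n).$$

Suppose that $|y_a-kn_a/n|\le\sqrt k\log n$ for all $a$. Expand $\phi$ about $k/n$. The linear terms cancel, leaving $|\log R|=O(q^2k\log^2n/n)$. The excluded sequences have probability at most $2q\exp(-2\log^2n)$ under sampling with replacement. Therefore

$$\delta=(1+O(n^{-\gamma/2}))\,\delta_0. \tag{B.4}$$

### The second moment

Let $v,v'$ be independent and uniform in $V$, and let $\delta(v,v')$ be the measure of $H_v\cap H_{v'}$. Put

$$G(v,v')=\exp\big(2m\max\{\delta(v,v')-\delta^2,0\}\big).$$

The probability that both halfspaces miss $m-1$ independent patterns is

$$(1-2\delta+\delta(v,v'))^{m-1}\le(1-\delta)^{2(m-1)}G(v,v'). \tag{B.5}$$

Let $\pi$ be the empirical distribution of the pairs $(v_j,v'_j)$, and put

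$$\eta=\max_{a,b}\Big|\frac{\pi(a,b)}{\nu(a)\nu(b)}-1\Big|,\qquad\Delta=E_\pi(\xi-\xi')^2.$$

Hoeffding's inequality for the cell counts gives

$$\Pr\{\eta>z\}\le2q^2\exp(-z^2n/q^3). \tag{B.6}$$

We claim that, if $A$ is small enough in terms of $\Lambda$, then

$$G=1+o(1)\ \text{ uniformly for }\eta\le n^{-1/4},\qquad E[G;\ \eta>n^{-1/4}]\le\exp(-n^{2/5}). \tag{B.7}$$

By (B.3), we may bound $\delta(v,v')$ using $k$ independent draws from $\pi$, at the cost of a factor $1+O(n^{-\gamma/2})$.

*Case 1: $\eta\le1/(20q)$.* Let $\mathcal N_z$ be the noise operator which keeps each coordinate with probability $z$ and otherwise resamples it from $\nu$. We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). It states that, if all atoms of $\nu$ have mass at least $\lambda$, then

$$\|\mathcal N_zf\|_2\le\|f\|_{r/(r-1)}\qquad\text{for }r>2,\quad0\le z\le(r-1)^{-1/2}\lambda^{1/2-1/r}.$$

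Let $f$ be the indicator of $\{\Sigma>\theta\}$. Write $\pi=(1-\eta)\,\nu\otimes\nu+\eta\pi'$, where $\pi'$ has both marginals equal to $\nu$. Condition on which coordinates are drawn from $\pi'$, integrate out the others, and apply Cauchy–Schwarz. This gives the first inequality in

$$E_{\pi^{\otimes k}}[f(\xi)f(\xi')]\le\|\mathcal N_{\sqrt\eta}f\|_2^2\le\delta_0^{\,2-4q\eta}.$$

The second uses $\lambda=1/(2q)$ and $r=1/(2q\eta)$. The case $\eta=0$ is immediate.

Now $m\delta^2=O(\log\log n)$. If $\eta\le n^{-1/4}$, then (B.4) gives $\delta(v,v')\le\delta^2(1+O(n^{-\gamma/2}+n^{-1/5}))$, so $G=1+o(1)$. The other pairs in this case have $G\le\exp(n^{1/4})$. By (B.6), their probability is at most $2q^2\exp(-\sqrt n/q^3)$.

*Case 2: $\eta>1/(20q)$ and $\Delta\ge1/q$.* We have

$$E_\pi e^{\tau(\xi+\xi')/2}=M(\tau)-\tfrac12E_\pi\big(e^{\tau\xi/2}-e^{\tau\xi'/2}\big)^2\le M(\tau)e^{-c\tau^2\Delta}.$$

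Markov's inequality yields

$$\delta(v,v')\le2\beta e^{-ck\tau^2/q}\le n^{-1}e^{-\sqrt{\log n}}.$$

Thus $\log G=o(n/q^5)$, whereas these pairs have probability at most $2q^2\exp(-n/(400q^5))$.

*Case 3: $\Delta<1/q$.* At least half of the coordinates satisfy $|v_j-v'_j|\le\sqrt{2/q}$. Given $v$, each such coordinate allows at most $4\sqrt q$ values of $v'_j$. There are therefore at most $2^n(4\sqrt q)^{n/2}q^{n/2}$ choices of $v'$. Since $|V|\ge q^n/(n+1)^q$, these pairs have probability at most $q^{-n/5}$.

Also $G\le\exp(2m\delta)\le q^{n/10}$ when $A\Lambda$ is sufficiently small, because $\log q\sim\frac1{10}\log\log n$. This is the step that produces the double logarithm.

Adding the three contributions proves (B.7).

### Detection of a cue

Fix $s=s^1$ and a $p$-noisy version $x$ of it. Let

$$B=\{v\in V:x\in H_v,\ s\notin H_v\}.$$

For uniform $v$, we have $\Pr\{x\in H_v\}=\delta$. The entries of $v$ on $s\cup x$ form a sample of size $k+d$ without replacement. By (B.3) and Markov's inequality,

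$$\Pr\{s,x\in H_v\}\le2e^{-\tau\theta}M(\tau)^{k-d}M(\tau/2)^{2d}\le2\beta e^{-cd\tau^2}=o(\delta).$$

Here we used $\psi(\tau)-2\psi(\tau/2)\ge c\tau^2$. It follows that $|B|\ge\delta|V|/2$.

Let $\mathcal E_1$ be the set of $v$ for which $H_v$ misses $s^2,\dots,s^m$. By (B.7), the averages of $G$ over $V^2$ and over $B^2$ are both $1+o(1)$. By (B.5) and Chebyshev's inequality, with probability $1-o(1)$,

$$|\mathcal E_1|=(1+o(1))|V|(1-\delta)^{m-1},\qquad|B\cap\mathcal E_1|=(1+o(1))|B|(1-\delta)^{m-1}.$$

The set $\mathcal E$ of all $v$ with $H_v$ empty satisfies $B\cap\mathcal E_1\subseteq\mathcal E\subseteq\mathcal E_1$. Call a cue *good* if $\mathcal E\ne\varnothing$ and the cue lies in $H_v$ for at least a fraction $\delta/3$ of the $v\in\mathcal E$. We have shown that $x^1$ is good with probability $1-o(1)$. By symmetry and Markov's inequality, with probability tending to 1 the patterns are such that the average probability of a bad cue is at most $\varepsilon/2$.

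Given such patterns, draw $v^i$, $i\in D$, independently and uniformly from $\mathcal E$, and put $H_i=H_{v^i}$. A good cue escapes detection with probability at most

$$(1-\delta/3)^{N-k}\le e^{-c\Lambda}\le\varepsilon/2,$$

provided that $\Lambda$ is large. Some choice of the $v^i$ therefore has average failure probability at most $\varepsilon$. This proves Lemma 2. ∎

## APPENDIX C. CONSTRUCTION OF THE NETWORK

The last neurons will form the controller $K$. All others are called *memory neurons*. Besides $Q$ and the detectors $D$, reserve three disjoint memory sets of size $N$: readers $R$, selectors $S$, and a binary register $B=\{b_0,\dots,b_{N-1}\}$.

List the elements of each pattern in increasing order, using $L$ bits per element. Pack these $mkL\le N^3$ bits into integers $a_{ij}\in[0,2^N)$, where $i\in R$ and $j\in S$.

### The program

Consider an automaton with $O(\log n)$ bits of state. In each round it may compare the number of active memory neurons with an integer in its state. It then halts or issues at most one of the following commands.

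* *Set $i$* turns on memory neuron $i$. For $i\in D$, this is required to work only when $|x|>k$.
* *Reset $i$* turns off memory neuron $i$.
* *Probe* turns on each reader $i$ for which $\sum_{j\in S}a_{ij}x_j\ge\sum_l2^lx_{b_l}$.

Memory neurons otherwise keep their states. Commands addressed to $K$ have no effect.

The automaton can count the active memory neurons by binary search. It can read a memory neuron outside $D$ by counting, setting that neuron, counting again, and resetting it if the count increased.

It can also read any digit of $a_{ij}$. Starting with $R,S,B$ silent, it sets selector $j$. For $l=N-1,\dots,0$, it sets $b_l$, probes, resets $b_l$ if reader $i$ is silent, and resets all readers. The register now holds $a_{ij}$. The automaton reads the desired digit and clears $S$ and $B$.

The main program is as follows.

1. Reset all memory neurons outside $Q$.
2. Compute the overlap of each stored pattern with the contents of $Q$, and retain the index $\mu$ of the largest.
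3. Clear $Q$, and write the list $i_1<\dots<i_k$ of $s^\mu$ into its first $kL$ neurons.
4. For $j=k,\dots,1$, read $i_j$, erase its $L$ digits, and set neuron $i_j$. Then halt.

Under condition 1 of Lemma 3, $i_j>jL$, so step 4 never writes into the remaining list. Detectors are set only in step 4. When the command for $i_j$ is issued, $k-j$ pattern neurons are active, the remaining list has at least $j-1$ nonzero digits, and at least one controller group is active. Hence $|x|>k$, as required.

Under conditions 1 and 2, the program thus halts with memory state $s^\mu$. It takes polynomially many rounds and uses a constant number of counters with $O(\log n)$ bits each.

### The controller

One round involves only elementary arithmetic on these counters and one comparison with the memory count. It is computed by a threshold circuit of size $(\log n)^{O(1)}$ which depends only on $n,k,m$.

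Arrange this circuit in a cycle of layers $1,\dots,h$, with $h\ge3$, each reading the preceding layer. Layer 1 copies the automaton's state from layer $h$. The comparison gate, which also reads the memory, is in layer 2. Layer $h$ outputs the new state, the command, and a halt bit. The initial state is encoded by zeros, and a halting round outputs the zero state and no command.

Add one *clock gate* to each layer. It outputs 1, except that the clock of layer 1 outputs 0 when the halt bit is on. Add also a *start gate* outside the layers.

Represent each gate $g$ by a group of $L^3$ neurons. These groups form $K$. Let $X_g$ be the active fraction of group $g$, and let $Z_t$ be this fraction for the clock of layer $t$. Put $Z_0=Z_h+X_{\rm start}$.

Write the rule of gate $g$ as $\varphi_g>0$, with group fractions in place of input gates. Scale this affine function so that $|\varphi_g|\le1/2$ on all states. A neuron $i$ of a gate $g$ in layer $t$ receives

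$$u_i=3x_i-LX_g+(Z_{t-1}-1)+\varphi_g. \tag{C.1}$$

A neuron of the start gate receives

$$u_i=3x_i-LX_{\rm start}-\sum_{t=1}^hZ_t+\frac{|x|-k-1/2}{2n}. \tag{C.2}$$

A group with $X_g\ge10/L$ is silent at the next step. A silent group of layer $t$ stays silent if $Z_{t-1}=0$ and evaluates its gate if $Z_{t-1}=1$.

Consequently, when $K$ is silent and $|x|>k$, the start group fires once. A wave then travels around the layers, with exactly one layer active at a time, and each passage performs one round. The active clock prevents a second start. After a halting round, all of $K$ is silent.

### The memory neurons

For set commands, layer $h$ has two gates for each of the $L$ address digits, one for each value of the digit. A set command activates the $L$ gates that spell its address. Let $\alpha_i$ be the sum of $X_g$ over the gates that agree with the digits of $i$, and let $\bar\alpha_i$ be the sum over the other $L$ gates. A second such collection, used for reset commands, gives a sum $\beta_i$ defined like $\alpha_i$.

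Layer $h$ also has a probe gate, and an *idle gate* which outputs 1 unless the command is a set. Put

$$Z'=Z_1+\dots+Z_{h-1}+X_{\rm idle}.$$

The fields are

$$u_i=\begin{cases}(2L-1)(x_i-\frac12)+\alpha_i-\beta_i,&i\notin R\cup D,\\[2pt](2L-1)(x_i-\frac12)+\alpha_i-\beta_i+(L-\frac12)X_{\rm probe}+f_i,&i\in R,\\[2pt]2Lx_i-Z'-\bar\alpha_i-2\beta_i+f_i,&i\in D.\end{cases} \tag{C.3}$$

For a reader, $f_i$ is a positive multiple of

$$\sum_{j\in S}a_{ij}x_j-\sum_l2^lx_{b_l}+\tfrac12.$$

For a detector, write $H_i=\{y\in\Omega:v\cdot y>0\}$ and let $f_i$ be a positive multiple of

$$v\cdot x+(\|v\|_1+1)(|x|-k).$$

This is positive whenever $|x|>k$, and on $\Omega$ it is positive exactly on $H_i$. In both cases, scale so that $|f_i|\le1/4$ on all states. All the fields are affine in $x$, as (2.1) requires.

### Verification

*The commands work.* While the wave runs, all $X_g$ are 0 or 1. In the absence of a probe, a memory neuron outside $D$ switches on only if $\alpha_i=L$ and off only if $\beta_i=L$, and it does so in those cases. During a probe, a silent reader has field $f_i$ and an active reader stays active.

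For a detector, $Z'=1$ and $\bar\alpha_i=0$ except during a set command. At those times it keeps its state unless $\beta_i=L$, which turns it off. During a set command, $Z'=\beta_i=0$. An active detector then stays active. A silent one fires exactly when it is addressed and $f_i>0$.

*Every pattern is an equilibrium.* At a stored pattern, $|x|=k$ and $\sum_gX_g\le L^{-2}$. By (C.1) and (C.2), active controller neurons have positive fields and silent ones have negative fields. In the first two lines of (C.3), the first term dominates. An active detector has a positive field. A silent detector has $u_i\le f_i\le0$, because $H_i$ is empty.

*The program starts and finishes.* In case 3(a), the first transition changes only silent detectors, and at least one of them fires. In case 3(b), the first transition silences $K$. It leaves $Q$ unchanged, because $\alpha_i,\beta_i\le3L/4$.

In either case, after one step $K$ is silent, $|x|>k$, and $Q$ holds its original contents. The start group fires and the program runs. When it halts, $K$ becomes silent and the memory equals $s^\mu$. Since $s^\mu$ avoids $K$, the whole network is in the equilibrium $s^\mu$. This proves Lemma 3. ∎
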